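# AdaGrad Can Be Provably Slower than SGD under Worst-Case Shuffling: Tight Rates in Dimension and Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Zhou, Xu, Wang and Li showed that SHAdaGrad, a shuffled full-matrix AdaGrad, reaches gradient norm $\tilde O(T^{-1/2})$ in $T$ epochs. Their bound covers every outcome of the shuffles, but it assumes that the gradients of each epoch form a well-conditioned matrix. We determine, up to logarithms, the best such guarantee without that assumption. We consider a fixed number $n\ge9$ of smooth non-convex components with bounded gradients, and optimize over all predetermined per-epoch step sizes.

In dimension $d\ge2$, full-matrix AdaGrad with fixed damping has rate $\tilde\Theta(\min\{d^{1/6}T^{-1/4},T^{-3/20}\})$ under the worst data order. For diagonal AdaGrad, $3/20$ becomes $1/12$. With gradient variance bounded below, SHAdaGrad with parameter $1\le\Gamma\le\min\{d,T\}$ has rate $\tilde\Theta(\min\{\Gamma^{1/4}T^{-1/3},\Gamma^{3/20}T^{-3/10}\})$. None of these improves polynomially on the $O(T^{-1/3})$ guarantee of shuffling SGD.

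The lower bounds use one fixed cyclic order. We also show that this matters: with fresh random reshuffling and a large constant damping, full-matrix AdaGrad attains $O(T^{-5/28})$ in expectation in every dimension.

## 1 Introduction

We study the search for stationary points of a finite sum
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$
whose components are smooth and possibly non-convex. If SGD visits each component once per epoch, it finds a point of gradient norm $O(T^{-1/3})$ within $T$ epochs, in any order and any dimension [4, 5].

Huang et al. [1] asked whether second moments can improve on this. For SHAdaGrad, which damps the full AdaGrad matrix by a $1/\Gamma$ fraction of its trace, they obtained $\tilde O(\sqrt{d/T})$. Their proof applies to each realized sequence of permutations. It also needs a bound on the condition number of each epoch's gradient matrix. As we explain in Section 5, this condition keeps the gradient away from zero, so it can hold only for a bounded number of epochs.

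We ask what guarantee of this pathwise kind holds under their other assumptions. Our contributions are as follows.

- **A lower bound for every schedule.** We prove a lower bound for full-matrix and diagonal AdaGrad, with constant or trace damping, as a joint function of horizon, dimension and damping. It holds in a fixed cyclic order, against any predetermined per-epoch step sizes.
- **A matching upper bound.** It holds for every sequence of permutations. The dimension-free exponents under fixed damping are therefore $3/20$ for full matrices and $1/12$ for diagonal ones.
- **A gain from fresh randomness.** Under independent reshuffling, full-matrix AdaGrad with large constant damping attains the exponent $5/28>3/20$ in expectation. We do not determine the exact exponent in that setting.

Throughout, the batch size is one and $n$ is treated as a constant, as in the rate comparison of [1].

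## 2 Related Work

**Analysis of adaptive gradient methods.** AdaGrad is due to Duchi et al. [3]. Non-convex guarantees of order $\tilde O(T^{-1/4})$, with dimension-dependent constants, are known for its diagonal form [6, 7], and [6] also treats reshuffling. A later version of [1] obtains $\tilde O(T^{-1/2})$ for two other variants under a consistency condition [2].

The closest lower bound is that of Jiang et al. [8], for diagonal AdaGrad with a general stochastic oracle and the $\ell_1$ norm. Other bounds concern relaxed smoothness [9] and heavy tails [10]. These oracles are not required to cycle through a few smooth components. We know of no earlier matching bounds for shuffled full-matrix AdaGrad.

**Analysis of shuffling.** Lower bounds for shuffling SGD under convexity or the PL condition appear in [11, 12]. The order-dependent second-order term of an epoch, and the modified loss obtained by averaging it, are well known [15, 16, 17]. We use the former in our lower bound and a non-asymptotic version of the latter in Theorem 5.4.

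We borrow three further ideas. Raising the objective in auxiliary directions to offset descent comes from Drori and Shamir [13]. One-dimensional staircases fitted to a trajectory appear in [8, 14]. The telescoping potential in Appendix D is a matrix, per-component form of the one in [6].

**Table 1.** Rates for $\min_{t\le T}\|\nabla f(x_1^t)\|$ with tuned step sizes. Tildes hide powers of $\ln T$.

| Method | Order | Rate |
|---|---|---|
| SGD [4, 5] | any | $O(T^{-1/3})$ |
| SHAdaGrad, conditioning assumed [1] | any | $\tilde O(\sqrt{d/T})$ |
| Full-matrix AdaGrad, fixed damping (here) | worst | $\tilde\Theta(\min\{d^{1/6}T^{-1/4},T^{-3/20}\})$ |
| Diagonal AdaGrad, fixed damping (here) | worst | $\tilde\Theta(\min\{d^{1/6}T^{-1/4},T^{-1/12}\})$ |
| SHAdaGrad, $\Gamma\le\min\{d,T\}$ (here) | worst | $\tilde\Theta(\min\{\Gamma^{1/4}T^{-1/3},\Gamma^{3/20}T^{-3/10}\})$ |
| Full-matrix AdaGrad, large fixed damping (here) | reshuffled | $O(T^{-5/28})$ in expectation |

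## 3 Notation and Preliminaries

**Notation of optimization methods.** Epoch $t$ uses a permutation $\pi_t$ and a step size $\eta_t\ge0$. The schedule $(\eta_t)_{t\le T}$ is fixed before the run. For $i=1,\dots,n$,
$$g_i^t=\nabla f_{\pi_t(i)}(x_i^t),\qquad x_{i+1}^t=x_i^t-\eta_t\mathbf G_{i,t}^{-1/2}g_i^t,$$
and $x_1^{t+1}=x_{n+1}^t$. The step is zero if $\mathbf G_{i,t}=0$.

Let $\mathbf S_{i,t}$ be the sum of the outer products of all gradients up to and including $g_i^t$. There are two *shapes*:
$$\mathbf G_{i,t}=\mathbf S_{i,t}+\lambda_{i,t}I\ \ \text{(full)},\qquad \mathbf G_{i,t}=\operatorname{Diag}(\mathbf S_{i,t})+\lambda_{i,t}I\ \ \text{(diagonal)}.$$
There are also two *dampings*:
$$\lambda_{i,t}=\delta\ \ \text{(constant)},\qquad \lambda_{i,t}=\operatorname{tr}(\mathbf S_{i,t})/\Gamma\ \ \text{(trace)}.$$
For trace damping we put $\delta=T/\Gamma$. We always assume $1\le\delta\le T$.

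**Main assumptions.** These are the standing assumptions of [1], including its *lower* bound on the variance.

**Assumption 1.** We have $f(x_1^1)-\inf f\le\Delta$. Each $\nabla f_i$ is $L$-Lipschitz and has norm at most $G$. At every $x$,
$$\tfrac1n\textstyle\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\ge c_\sigma^2>0.$$

SHAdaGrad is the full shape with trace damping. With batch size one, its resampling test always accepts under Assumption 1.

**Definition 1.** Set
$$K(d)=\begin{cases}\min\{(\delta d)^{1/3},\,T^{1/3},\,(\delta T)^{1/5}\}&\text{for the full shape},\\ \min\{(\delta d)^{1/3},\,T^{1/3}\}&\text{for the diagonal shape}.\end{cases}$$

## 4 Core Idea: Ascent in Fresh Directions

This section is informal, and the proofs do not rely on it. Write $a=\eta/\sqrt\delta$. A direction with little gradient history has effective step $a$. A direction with unit noise has the smaller step $a\sqrt{\delta/T}$.

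Put a slope $\epsilon$ in a noisy direction. Over $T$ epochs it lowers the objective by about $\epsilon^2a\sqrt{\delta T}$. The slope can persist if the objective rises by as much elsewhere. Two questions follow.

1. How can an epoch move uphill?
2. How much ascent does the preconditioner allow?

### 4.1 A Fixed Order Drives a Rotor

On a line, take four components with derivatives $s\cos(y/s)$, $s\sin(y/s)$ and their negatives. They sum to zero. Yet one pass through them in this order moves $y$ forward by about $a^2s$. That is enough to climb a slope of order $as$.

Each turn of this rotor takes $a^{-2}$ epochs and raises the objective by about $as^2$. The total ascent is about $a^3s^2T$.

### 4.2 Three Limits on the Ascent

Bounded gradients require $s^2\lesssim1$. A direction stays fresh only until its squared gradients add up to $\delta$, which requires $s^2T\lesssim d\delta$.

A diagonal method can be misled by spreading one direction over many coordinates. A full-matrix method cannot. Each of its directions must last a whole turn before it is replaced, so $s^2a^{-2}\lesssim\delta$.

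The available ascent is thus $\min\{a^3T,\ a^3\delta d,\ a^5\delta T\}$, the last term applying only to the full shape. It exceeds a constant once $a\gtrsim1/K(d)$. Balancing it against the descent gives $\epsilon^2\approx K(d)/\sqrt{\delta T}$.

## 5 AdaGrad and SHAdaGrad Have Rate $\tilde\Theta\big(K(d)^{1/2}(\delta T)^{-1/4}\big)$ in the Worst Order

The next two theorems hold for both shapes and both dampings. All theorem proofs are in the appendices.

**Theorem 5.1 (lower bound).** There are absolute constants $C_0,T_*$ with the following property. Let $n\ge9$, $d\ge2$, $T\ge T_*$ and $1\le\delta\le T$, and fix any schedule. Then some instance satisfies Assumption 1 with $L=G=\Delta=C_0$ and $c_\sigma^2=1/n$, and its run with every $\pi_t$ equal to the identity obeys
$$\|\nabla f(x_1^t)\|^2\ \ge\ \frac{4}{n^2\ln^6T}\cdot\frac{K(d)}{\sqrt{\delta T}}\qquad\text{for all }t\le T.$$

The instance depends on the horizon and on the schedule.

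**Theorem 5.2 (upper bound).** Suppose Assumption 1 holds and $T\ge3$. Put $T_0=\lfloor T/2\rfloor$. Use $\eta_t=0$ for $t\le T_0$ and $\eta_t=c\sqrt\delta/K(d\ln T)$ afterwards. For every sequence of permutations,
$$\frac1{T-T_0}\sum_{t=T_0+1}^T\|\nabla f(x_1^t)\|^2\le C\,\frac{K(d\ln T)}{\sqrt{\delta T}}.$$
Here $c,C>0$ depend only on $n,L,G,\Delta,c_\sigma$.

**Corollary 5.3.** Fix $n\ge9$, constants $L,G,\Delta\ge C_0$ and $c_\sigma^2\le1/n$, and let $d\ge2$. For the best schedule and the worst instance and order,
$$\min_{t\le T}\|\nabla f(x_1^t)\|=\tilde\Theta\big(K(d)^{1/2}(\delta T)^{-1/4}\big).$$

Substituting a fixed $\delta$, or $\delta=T/\Gamma$, gives the three tight rates in Table 1.

Since $K(d)\ge\delta^{1/3}$, the rate is always $\tilde\Omega((T/\delta)^{1/12}T^{-1/3})$. So SHAdaGrad with fixed $\Gamma$ matches the exponent of SGD and cannot improve it. With $\Gamma=d\le T$, the choice made in the experiments of [1], it loses a power of $d$.

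**Random orders.** The run in Theorem 5.1 has positive probability under reshuffling, so it limits every guarantee that holds for all outcomes. If one uniform permutation is drawn and reused, the lower bound holds in expectation up to the constant factor $1/n!$. Fresh reshuffling behaves differently.

**Theorem 5.4.** Suppose Assumption 1 holds, and let the $\pi_t$ be independent and uniform. Use the full shape, constant damping $\delta_0\le\delta\le T$, and $\eta_t=c\sqrt\delta\,(\delta T)^{-1/7}$. Then
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_1^t)\|^2\le C\big[(\delta T)^{-5/14}+\delta(\delta T)^{-5/7}\big].$$
Here $c,C,\delta_0$ depend only on $n,L,G,\Delta$.

For fixed $\delta\ge\delta_0$, the expected gradient norm is $O(T^{-5/28})$. When $d\ge T^{3/5}$, this is polynomially smaller than the best rate attainable in a fixed order.

**The conditioning assumption.** Our results do not contradict [1, Theorem 5.1]. Its Assumption 2 bounds the condition number of $\mathbf H^\top\mathbf H$ by $c_\kappa$, where $\mathbf H=[g_1^t,\dots,g_n^t]$. That implies
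$$\Big\|\sum_ig_i^t\Big\|^2=\mathbf 1^\top\mathbf H^\top\mathbf H\mathbf 1\ge\operatorname{tr}(\mathbf H^\top\mathbf H)/c_\kappa.$$
By [1, Lemma C.4], this trace is at least a positive constant. By [1, Lemma 4.1], the sum on the left is $n\nabla f(x_1^t)+O(t^{-1/2})$. For fixed $c_\kappa$, the assumption therefore bounds the gradient norm below in all late epochs. It is compatible with the convergence bound of [1] only for a bounded number of epochs.

## 6 Conclusion

Without a conditioning assumption, no predetermined per-epoch schedule and no damping $1\le\delta\le T$ gives AdaGrad or SHAdaGrad a pathwise exponent better than that of shuffling SGD. We have found their exact loss in terms of dimension and damping, up to logarithms. In high dimension with fixed damping, full matrices beat diagonal ones polynomially, and for large enough damping fresh reshuffling gives a further polynomial gain. The exact expected rate under fresh reshuffling and the sharp dependence on $n$ remain open.

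## Appendix A: Notation and Existing Lemmas

We write $\|v\|_P^2=v^\top Pv$. In Appendices B and C, constants are absolute and $T$ is sufficiently large. In Appendices D and E, constants may depend on the parameters listed in the theorem. We use three standard facts.

**(F1)** If $0\prec A\preceq B$, then $B^{-1}\preceq A^{-1}$ and $B^{-1/2}\preceq A^{-1/2}$.

**(F2)** [18] For $\lambda>0$ and $g_k\in\mathbb R^d$,
$$\sum_kg_k^\top\Big(\lambda I+\sum_{j\le k}g_jg_j^\top\Big)^{-1}g_k\le d\ln\Big(1+\sum_k\|g_k\|^2/\lambda\Big).$$
Applying this to each coordinate gives the same bound for the diagonal shape.

**(F3)** Let $A\succ0$ and $\ell_s=g^\top(A+sI)^{-1}g$. The integral formula for $A^{-1/2}$ and the Sherman–Morrison formula give
$$g^\top\big[A^{-1/2}-(A+gg^\top)^{-1/2}\big]g=\frac1\pi\int_0^\infty\frac{\ell_s^2}{1+\ell_s}\,\frac{ds}{\sqrt s}.$$

## Appendix B: Important Lemmas for the Lower Bound

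We first prescribe the answer to each gradient query. Appendix C then exhibits functions that give these answers. Put
$$\Lambda=\ln T,\qquad K=K(d),\qquad \epsilon^2=\frac{K}{\Lambda^6\sqrt{\delta T}}.$$
Then $T^{-2}\le\epsilon^2\le T^{-1/6}$.

### B.1 Tracks and parameters

Write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$ and start at $0$. For the full shape, let $R=1$ and call each $y_j$ a *track*. For the diagonal shape, let $R=d-1$ and use the single track $R^{-1/2}\sum_jy_j$. There are $(d-1)/R$ tracks in either case.

Each epoch receives the following answers, all of norm at most one.

| Step | Answer |
|---|---|
| 1 | $-\epsilon e_z$ |
| 2–7 | zero, or a vector along the current track |
| 8 | $-e_z$ |
| 9 | $(1-\epsilon)e_z$ |
| after 9 | zero |

With these answers, $\mathbf G_{i,t}$ is diagonal for both shapes. An answer $g$ along a track moves only that track, by $-hg$, where
$$h=\eta_t\big(\lambda_{i,t}+Q/R\big)^{-1/2}.\tag{1}$$
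Here $Q$ is the sum of squared answers on that track, including the current one. We call $h$ the *multiplier*.

Let $H_0$ be the least power of two that is at least $1/(\epsilon^2\Lambda)$. Thus $H_0\ge\max\{T^{1/6},1/\epsilon\}$. Before epoch $H_0$, steps 2–7 receive zero. Split the remaining epochs into at most $2\Lambda$ *ranges* $[H,2H)\cap[1,T]$, with $H$ a power of two.

On a range, set $\lambda=\delta$ for constant damping and $\lambda=H/\Gamma$ for trace damping. Since $t-1\le\operatorname{tr}\mathbf S_{i,t}\le9t$, we have $\lambda/2\le\lambda_{i,t}\le18\lambda$. Moreover $\lambda$ is nondecreasing in $H$, and
$$1/T\le\lambda\le\delta,\qquad H/\lambda\le T/\delta.$$
Define
$$a_t=\frac{\eta_t}{60\sqrt\lambda},\quad q=\epsilon^2\sqrt{\lambda/H},\quad N=\max\{1,\Lambda^2qH\},\quad s^2=\Lambda^4qN^2,\quad \tau=\Lambda^2N^2.$$

**Lemma B.1.** On every range,

- (a) $\tau\le H/2$;
- (b) $s^2\le\Lambda^{-2}$;
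- (c) $s^2H/\lambda\le\Lambda^{-2}d$;
- (d) $s^2\tau\le\Lambda^{-2}R\lambda$;
- (e) $\epsilon^2qH/(R\lambda)\le T^{-1/10}$.

*Proof.* Suppose $N=1$. Then $q\le\Lambda^{-2}/H$, so (a) and (b) follow from $H\ge T^{1/6}$. For (c),
$$s^2H/\lambda=\Lambda^4\epsilon^2\sqrt{H/\lambda}\le\Lambda^{-2}K/\delta\le\Lambda^{-2}d.$$
Suppose $N>1$, so that $N=\Lambda^2\epsilon^2\sqrt{\lambda H}$. Then (a)–(c) follow from
$$\frac\tau H=\Lambda^6\epsilon^4\lambda\le\frac{K^2}T,\qquad s^2=\Lambda^8\epsilon^6\lambda^{3/2}H^{1/2}\le\frac{K^3}{\Lambda^{10}T},\qquad \frac{s^2H}\lambda\le\frac{K^3}{\Lambda^{10}\delta}.$$

For the diagonal shape, $d\le2R$. Hence (a) and (c) give (d). Also $qH/(R\lambda)\le1$ by (c), which gives (e).

For the full shape, $K^5\le\delta T$ gives $\epsilon^4\sqrt{H/\lambda}\le\Lambda^{-12}T^{-1/10}$. This implies (e). If $N=1$, then $s^2\tau/\lambda\le\Lambda^7\epsilon^4\sqrt{H/\lambda}$, because $1/H\le\epsilon^2\Lambda$. If $N>1$, then
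$$s^2\tau/\lambda=\Lambda^{14}\epsilon^{10}(\lambda H)^{3/2}\le\Lambda^{-16}K^5/(\delta T).$$
Both cases give (d). ∎

### B.2 The slow coordinate

Let $z_t$ and $\hat z_t$ be the values of $z$ before and after step 1 of epoch $t$. Let $Z=\{z_1,\dots,z_{T+1}\}$. Define $\Psi$ by
$$\Psi(0)=0,\qquad \Psi'(z)=-\big(2\epsilon-\operatorname{dist}(z,Z)\big)_+.$$
In particular, $\Psi'(z_t)=-2\epsilon$.

**Lemma B.2.** Both $\hat z_t-z_t$ and $z_{t+1}-\hat z_t$ are at least $\epsilon\eta_t/\sqrt{12T}$. The loss $\Psi(z_t)-\Psi(z_{t+1})$ is at most $4\epsilon^2$. On a range, it is at most the *charge*
$$b_t=600\min\{\epsilon^2,qa_t\}.$$

*Proof.* Let $\gamma_1\ge\gamma_8\ge\gamma_9$ be the multipliers of the three steps that move $z$. Then
$$\hat z_t-z_t=\epsilon\gamma_1,\qquad z_{t+1}-\hat z_t=\gamma_8-\gamma_9+\epsilon\gamma_9.$$
The squared denominators of $\gamma_8$ and $\gamma_9$ lie in $[t,12T]$ and differ by at most $2$. This gives the first claim and $\gamma_8-\gamma_9\le\gamma_8/t$.

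The sequence $z_t$ is therefore nondecreasing. Between consecutive points of $Z$, the integral of $|\Psi'|$ is at most $4\epsilon^2$.

On a range, $t\ge1/\epsilon$, so $z_{t+1}-z_t\le3\epsilon\gamma_1$. Also $\gamma_1\le\eta_t\sqrt{2/H}$. The loss is thus at most $6\epsilon^2\gamma_1\le600qa_t$. ∎

### B.3 Windows and gadgets

Put $\bar a_t=\min\{a_t,1\}$. Cut each range greedily into *windows*, closing a window $W$ as soon as
$$\sum_{t\in W}(\bar a_t/N+\bar a_t^2)\ge\Lambda^2.$$
The last window may be incomplete. Every window has $\sum\bar a_t\le2\Lambda^2N$, and has at most $2\Lambda^2$ epochs with $a_t\ge1$. With $A=\max_{t\in W}a_t$, Lemma B.1(b) gives
$$b(W):=\sum_{t\in W}b_t\le C\Lambda^2\big(qN+\min\{\epsilon^2,qA\}\big)\le\Lambda^{-3}.\tag{2}$$

We will select disjoint pairs $(W',W)$ of consecutive complete windows in the same range. Let $w$ be the total number of epochs in a pair. The pair receives at most one *gadget*:

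- If $A<1$ and $w\le\tau$, it receives a *rotor* of amplitude $\sigma=s$.
- If $A\ge1$, it receives a *jump* of amplitude $\sigma$, where $\sigma^2=\min\{s^2/N,\ R\lambda/w\}$.

A gadget occupies an interval of the current track, beginning at the current position. Its answers have absolute value at most $\sigma$, and it leaves the iterate exactly at the right endpoint. Outside gadgets, steps 2–7 receive zero.

The *load* of a gadget is $\sigma^2w/(R\lambda)$, which is at most one. We move to a new track once the loads on the current one total at least one. By Lemma B.1(c), the total load is at most $2d/(R\Lambda)<(d-1)/R$, so the tracks suffice.

Each track carries load less than two. Hence $Q/R\le12\lambda$ in (1), and
$$10a_t\le h\le100a_t.\tag{3}$$
Across steps 3–7 of an epoch, the squared denominator in (1) grows by a relative amount at most $10s^2/(R\lambda)+10/H\le20/\tau$. These five multipliers therefore agree up to a factor $1+O(1/\tau)$.

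Call an epoch *usable* if $a_t\ge1/T$. In a usable epoch, step 2 may receive a *kick*: an answer in $[-\sigma T^{-3},0]$. By (3) and continuity, a kick can advance the track by any amount in $[0,\sigma T^{-4}]$.

Step 7 receives the derivative of a potential on the gadget's interval. The increase of that potential across the interval is the gadget's *gain*. Below, $u$ denotes the position relative to the left endpoint.

**Lemma B.3 (rotor).** A rotor can be built with gain $\Lambda^3qN/6$. Its potential is nondecreasing and has a 1-Lipschitz derivative, bounded by $s/\sqrt N$ and vanishing at both endpoints.

*Proof.* Use the interval $[0,s]$ and put
$$p=u/s,\qquad \rho=sp(1-p),\qquad v=\ln\frac p{1-p}.$$
Then $dv/du=1/\rho$. A move $u\mapsto u-\theta\rho$ with $|\theta|\le1/2$ multiplies $u$ by $1-\theta(1-p)$ and multiplies $s-u$ by $1+\theta p$. It stays in $(0,s)$, and
$$|v_{\rm new}-v+\theta|\le\theta^2.\tag{4}$$

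For a large absolute constant $M$, define
$$B_3=M^{-3}\rho^2\sin Mv,\qquad B_4=-M^{-3}\rho^2\cos Mv,\qquad B_5=-B_3,\qquad B_6=-B_4.$$
Step $i\in\{3,4,5,6\}$ receives $B_i'(u)=\rho\,\phi_i(v)$, where
$$\phi_3=M^{-2}\Big(\cos Mv+\tfrac{2(1-2p)}M\sin Mv\Big),\qquad \phi_4=M^{-2}\Big(\sin Mv-\tfrac{2(1-2p)}M\cos Mv\Big).$$
Dots will denote derivatives in $v$. Uniformly in $v$, we have $\phi_i=O(M^{-2})$, $\dot\phi_i=O(M^{-1})$ and $\ddot\phi_i=O(1)$. For large $M$ it follows that
$$|B_i|\le\rho^2,\qquad |B_i'|\le\rho,\qquad |B_i''|\le1.\tag{5}$$
Moreover $\sum_i\phi_i=0$, and
$$\sum_{3\le j<i\le6}\dot\phi_i\phi_j=\dot\phi_4\phi_3-\dot\phi_3(\phi_3+\phi_4)-\dot\phi_4\phi_4=M^{-3}\big(1+O(1/M)\big).$$

Let $h\le100$ be the multiplier at step 3, and let $v_i$ be the value of $v$ before step $i$. By (4), $v_i-v_3=O(hM^{-2})$, and more precisely
$$v_i-v_3=-h\sum_{3\le j<i}\phi_j(v_3)+O(h^2M^{-3}+1/\tau).$$
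Expanding each $\phi_i(v_i)$ at $v_3$ gives
$$v_7-v_3=h^2\sum_{j<i}\dot\phi_i(v_3)\phi_j(v_3)+O(h^2M^{-4}+1/\tau).$$
Now fix $M$ large. By (3), $v_7-v_3\ge ca_t^2-C/\tau$.

Let step 7 receive $\rho/(N\Lambda)$. By (3) and (4), this lowers $v$ by at most $200a_t/(N\Lambda)$.

Since $|W|\le\tau$ and $A<1$,
$$\Lambda^2\le\sum_W\Big(\frac{a_t}N+a_t^2\Big)\le\frac{\Lambda^2}2+\frac32\sum_Wa_t^2.$$
Let $t_0,t_1$ be the first and last usable epochs of $W$. Then $\sum_{t_0\le t<t_1}a_t^2\ge\Lambda^2/3-2$.

At $t_0$, kick to $u=sT^{-4}$, where $v\ge-4\Lambda$. At the start of epoch $t_1$,
$$v\ge-4\Lambda+c(\Lambda^2/3-2)-C-400\Lambda\ge4\Lambda.$$
Hence $s-u\le sT^{-4}$, and a second kick reaches $u=s$ exactly. The gain is $\int_0^s\rho\,du/(N\Lambda)=\Lambda^3qN/6$. ∎

**Lemma B.4 (jump).** A jump can be built with gain at least $7A\sigma^2$. Its potential, normalized to zero at $u=0$, is at least $-\sigma^2/2$. Its derivative is 1-Lipschitz, is bounded by $\sigma\le s/\sqrt N$, and vanishes at both endpoints.

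*Proof.* Steps 3–6 receive zero. Choose $t^*\in W$ with $a_{t^*}=A$. Kick in the first usable epoch of $W'$, and provisionally let step 7 receive $-\min\{u,\sigma\}$.

The position never decreases. While $u\le\sigma$, each epoch multiplies it by at least $1+10a_t\ge e^{\bar a_t}$. We have $\sum_{W'}\bar a_t\ge\Lambda^2/2$, and the epochs before the kick contribute at most one to this sum. The largest kick therefore yields $u\ge\sigma$ at the start of epoch $t^*$. The zero kick yields $u=0$.

This position depends continuously on the kick, including through trace damping. Choose the kick that gives exactly $u=\sigma$.

Step 7 of epoch $t^*$ now advances the track by $J=h\sigma\ge10A\sigma$. Define the derivative of the potential by
$$\begin{cases}-u,&0\le u\le\sigma,\\ \min\{u-2\sigma,\ \sigma,\ \sigma+J-u\},&\sigma\le u\le\sigma+J.\end{cases}$$
This agrees with all answers given so far. Its integral is $(h-3)\sigma^2\ge7A\sigma^2$, and the other properties are immediate. ∎

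**Lemma B.5.** Every selected pair has gain at least $4b(W)-C\Lambda^{-2}w/H$. A pair without a gadget counts as having gain zero.

*Proof.* Suppose $w\le\tau$. If $A<1$, compare Lemma B.3 with (2). If $A\ge1$, Lemma B.1(d) gives $\sigma^2=s^2/N$. The gain is then at least $7A\Lambda^4qN$, which exceeds $4b(W)$.

Suppose $w>\tau$. The first term in (2) satisfies
$$\Lambda^2qN=\tau q/N\le\Lambda^{-2}w/H.$$
This settles the case $A<1$.

If $A\ge1$ and $\sigma^2\ge\Lambda^3q$, the gain covers four times the second term of (2). Otherwise $\sigma^2=R\lambda/w<\Lambda^3q$. Lemma B.1(e) then gives
$$\Lambda^2\epsilon^2\le\Lambda^5\epsilon^2qw/(R\lambda)\le\Lambda^{-2}w/H.\qquad∎$$

## Appendix C: Proof of Theorem 5.1

**Selecting the pairs.** In each range, group consecutive complete windows greedily into *phases* of charge at least $\Lambda^{-2}$. By (2), each phase has charge at most $2\Lambda^{-2}$, and so does the remainder of the range.

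Within a phase, discard the first window. Among the others, select the parity class with the larger charge, and pair each selected window with its predecessor. These pairs are disjoint, and the selected windows carry at least a quarter of the phase's charge.

By Lemma B.5, the gains cover the charges of all completed phases, up to a total deficit of $C\Lambda^{-2}$ per range. The selection depends only on the schedule, so the gadgets can be built in time order.

**Components 1, 8 and 9.** Set
$$F_1=\Psi(z)+\epsilon z,\qquad F_8=-z,\qquad F_9=(1-\epsilon)z.$$
They give the prescribed answers. Put $F_i=0$ for $i>9$.

**Component 2.** For each kick with answer vector $g$ at the query point $x^*$, add the bump
$$\langle g,x-x^*\rangle\big(1-T^6\|x-x^*\|^2\big)_+^2$$
to $F_2$. Its gradient at $x^*$ is $g$. Since $\|g\|\le T^{-3}$, its gradient is bounded and Lipschitz with absolute constants.

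In a usable epoch, both gaps in Lemma B.2 are at least $T^{-3}$. The open ball on which the bump lives is thus inside the slab $z_t<z<z_{t+1}$. These balls are disjoint and contain no other query of component 2. Both $F_2$ and $\nabla F_2$ vanish at all epoch starts.

**Components 3–6.** Extend each rotor's $B_i$ and $\rho$ by zero along its track. Let $\mathcal B_i$ be the sum of the $B_i$ over all rotors, and let $\Xi$ be the sum of the $\rho^2$. Tracks are orthonormal, and intervals on one track have disjoint interiors. So (5) gives
$$|\mathcal B_i|\le\Xi,\qquad \|\nabla\mathcal B_i\|^2\le\Xi,\qquad \|\nabla\Xi\|^2\le4\Xi,$$
and $\mathcal B_i$ and $\Xi$ have 2-Lipschitz gradients.

Fix a smooth cutoff $\chi$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Then $F_i=\chi(\Xi)\mathcal B_i$ has a bounded, Lipschitz gradient with absolute constants. At most one rotor is in use at a time, so $\Xi<1$ along the run and the answers are correct. Also $F_3+\dots+F_6=0$.

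**Component 7.** Let $F_7$ be the sum of the gadget potentials. Each is extended by zero to its left and by its gain to its right. Then $\nabla F_7$ is 1-Lipschitz.

A range touches at most $2+s^2H/(R\lambda)$ tracks, and its potentials have squared slope at most $s^2/N$. By Lemma B.1(b) and (d),
$$\|\nabla F_7\|^2\le\sum_{\text{ranges}}\Big(2+\frac{s^2H}{R\lambda}\Big)\frac{s^2}N\le\sum_{\text{ranges}}\Big(2\Lambda^{-2}+\frac{qH}N\Big)\le\frac6\Lambda.$$

**Bounding the objective below.** The sum of the components is $F=\Psi+F_2+F_7$, and $F(0)=0$. At any epoch start, the net decrease of $F$ is at most the sum of four terms:

- $4\epsilon^2H_0\le8/\Lambda$ from the initial epochs;
- $C\Lambda^{-2}$ per range from deficits and remainders;
- $2\Lambda^{-2}$ from the current phase;
- $s^2/2$ from the current gadget.

Hence $F(x_1^t)\ge-C/\Lambda>-1$ for all $t\le T$.

Fix a smooth nondecreasing $\psi$ with $\psi(r)=r$ for $r\ge-1$ and $\psi$ constant on $(-\infty,-2]$. Define
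$$f_1=F_1+\psi(F)-F,\qquad f_i=F_i\quad(i\ge2).$$
Component 1 is queried only at epoch starts, where the correction and its gradient vanish. The run is therefore unchanged.

All $f_i$ have bounded, Lipschitz gradients with absolute constants. Since $f=\psi(F)/n$, the initial gap is bounded by an absolute constant. Since $\|\nabla f_9-\nabla f_8\|=2-\epsilon$, the variance is at least $1/n$ everywhere. Finally,
$$\partial_zf(x_1^t)=-2\epsilon/n\qquad\text{for all }t\le T.\qquad∎$$

## Appendix D: Proof of Theorem 5.2

Write $\eta=a\sqrt\delta$ for the nonzero step size, with $a$ below a small constant. Let $\mathbf G_{0,t}=\mathbf G_{n,t-1}$.

After the idle epochs, $c\delta I\preceq\mathbf G_{i,t}\preceq CT\,I$. For trace damping, the lower bound follows from $\operatorname{tr}\mathbf S_{n,T_0}\ge nc_\sigma^2T_0$. In an active epoch, the matrices $P_i=\eta\mathbf G_{i,t}^{-1/2}$ therefore satisfy
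$$CaI\succeq P_0\succeq\dots\succeq P_n\succeq c\eta T^{-1/2}I.$$

**One epoch.** Put $x=x_1^t$, $u_t=x_1^{t+1}-x$, $g_i=g_i^t$ and $h_i=\nabla f_{\pi_t(i)}(x)$. Define
$$r_t^2=\sum_i\|P_ig_i\|^2,\quad X_t=\|\nabla f(x)\|_{P_n}^2,\quad Y_t=\sum_i\|h_i\|_{P_0-P_n}^2,\quad V_t=\sum_i\|h_i\|_{P_0}^2.$$
Smoothness gives $\|g_i-h_i\|\le Cr_t$, and convexity gives $\|\nabla f(x)\|^2_{P_0-P_n}\le Y_t$. Decompose
$$-u_t=nP_n\nabla f(x)+\sum_i(P_i-P_n)h_i+\sum_iP_i(g_i-h_i).$$
The Cauchy–Schwarz and Young inequalities give
$$f(x+u_t)-f(x)\le-\tfrac12X_t+C\big(Y_t+ar_t^2+\|u_t\|^2\big),\tag{6}$$
$$\|u_t\|^2\le Ca(X_t+Y_t)+Ca^2r_t^2.\tag{7}$$
By (F1), $\|P_ng_i\|\le\|P_ig_i\|$, so $\|P_nh_i\|\le Cr_t$. Expanding $V_{t+1}=\sum_j\|\nabla f_j(x+u_t)\|^2_{P_n}$ then gives
$$Y_t\le V_t-V_{t+1}+C\big(r_t\|u_t\|+a\|u_t\|^2\big).\tag{8}$$

**Summation.** Over the active epochs, let
$$E=\sum_t(X_t+Y_t),\qquad U=\sum_t\|u_t\|^2,\qquad D=\sum_tr_t^2.$$
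Since $V_{T_0+1}\le Ca$, inequalities (6)–(8) yield
$$E\le C\big(1+aD+U+\sqrt{UD}\big),\qquad U\le C(aE+a^2D).$$
The second gives $\sqrt{UD}\le C(\sqrt{E\cdot aD}+aD)$. For small $a$, we can absorb the terms in $E$ and obtain
$$E\le C(1+aD),\qquad U\le Ca(1+aD).\tag{9}$$

**Three bounds on $aD$.** Put $\ell_{i,t}=(g_i^t)^\top\mathbf G_{i,t}^{-1}g_i^t$, so that $D=a^2\delta\sum\ell_{i,t}$. The bound $\ell_{i,t}\le C/\delta$ gives $aD\le Ca^3T$. Fact (F2) gives $aD\le Ca^3\delta d\ln T$.

For the full shape there is a third bound. Let $\tau=\lceil(\delta T)^{2/5}/2\rceil\le T_0+1$. Let $\bar g$ be the average of the gradients queried from component $\pi_t(i)$ in epochs $t-\tau+1,\dots,t$. Then $\bar g\bar g^\top\preceq\mathbf S_{i,t}/\tau$, so
$$\ell_{i,t}\le2/\tau+C\|g_i^t-\bar g\|^2/\delta.$$
Set $r_{t'}=0$ and $u_{t'}=0$ in idle epochs. With sums over the same $\tau$ epochs, smoothness gives
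$$\|g_i^t-\bar g\|^2\le C\Big(r_t^2+\frac1\tau\sum_{t'}r_{t'}^2+\tau\sum_{t'}\|u_{t'}\|^2\Big).$$
Summing over $i$ and $t$, and using (9),
$$aD\le Ca^3\delta T/\tau+Ca^2(aD)+Ca^4\tau^2(1+aD).$$
If $a\le c(\delta T)^{-1/5}$ with $c$ small, this implies $aD\le C$.

Thus $a=c/K(d\ln T)$ gives $aD\le C$ in every case, and so $E\le C$. The theorem follows from
$$X_t\ge c\,a\sqrt{\delta/T}\,\|\nabla f(x_1^t)\|^2.\qquad∎$$

## Appendix E: Proof of Theorem 5.4

Put $a=\eta/\sqrt\delta$ and condition on the start of an epoch. Let $x$ be the current iterate and $\mathbf G$ the current matrix, and put $P=\eta\mathbf G^{-1/2}\preceq aI$. Define
$$h_j=\nabla f_j(x),\qquad \omega=\sum_jh_j^\top\mathbf G^{-1}h_j\le nG^2/\delta,\qquad r^2=\sum_j\|Ph_j\|^2=a^2\delta\omega.$$
We can make $a$ and $\omega$ as small as needed through the choice of $c$ and $\delta_0$.

**The potential.** For a permutation $\pi$, let $y_{\pi,i}=x-P\sum_{j<i}h_{\pi(j)}$. With $\pi'$ an auxiliary uniform permutation, define
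$$\Phi(x,P)=\mathbb E_{\pi'}\sum_if_{\pi'(i)}(y_{\pi',i})+\frac14\sum_{i\ne j}\langle h_i,Ph_j\rangle,\qquad \bar g=\mathbb E_{\pi'}\sum_i\nabla f_{\pi'(i)}(y_{\pi',i}).$$
Then $|\Phi-nf(x)|\le Ca$ and $\|\bar g-n\nabla f(x)\|\le Cr$. Put $X=\|\bar g\|_P^2$.

Let the actual epoch use the permutation $\pi$, with iterates $x_i$, gradients $g_i$ and preconditioners $P_i$. Let $u$ be its displacement, and put
$$\mathbf D=P-P_n,\qquad Y=\sum_j\|h_j\|_{\mathbf D}^2.$$

**The change of preconditioner.** We have $\|P_ig_i\|\le\|Pg_i\|$, so induction on $i$ gives $\|x_i-x\|\le Cr$ and $\|g_i-h_{\pi(i)}\|\le Cr$. Consequently
$$c\omega\le\sum_ig_i^\top\mathbf G^{-1}g_i\le C\omega.$$
By (F1), the upper bound gives $0\preceq\mathbf D\preceq C\omega P$.

By the lower bound, some $g_i$ has $g_i^\top\mathbf G^{-1}g_i\ge c\omega$. Apply (F3) to it, restricting the integral to $[0,\delta]$, where $\mathbf G+sI\preceq2\mathbf G$. This gives $\|g_i\|_{\mathbf D}^2\ge ca\delta\omega^2$.

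On the other hand, every $i$ satisfies $\|g_i-h_{\pi(i)}\|_{\mathbf D}^2\le Ca\omega r^2=Ca^3\delta\omega^2$. For small $a$ we conclude that
$$Y\ge ca\delta\omega^2,\qquad a\omega r^2\le Ca^2Y,\qquad \|g_i\|_{\mathbf D}^2\le CY.\tag{10}$$

**The displacement.** Write
$$u=-P\sum_ig_i+\sum_i(P-P_i)g_i.$$
Since $0\preceq P-P_i\preceq\mathbf D$, (10) gives $\|(P-P_i)g_i\|^2\le CaY$. Hence
$$\|x_i-y_{\pi,i}\|^2\le C(a^2r^2+aY),\qquad \|u\|^2\le C(aX+a^2r^2+aY).\tag{11}$$
Also $|\langle\bar g,(P-P_i)g_i\rangle|\le C\sqrt{\omega XY}$. The sum $\sum_i\nabla f_{\pi(i)}(y_{\pi,i})$ has conditional mean $\bar g$. Young's inequality therefore gives
$$\mathbb E\langle\bar g,u\rangle\le-\tfrac12X+Ca^3r^2+C(a^2+\omega)\,\mathbb EY.\tag{12}$$

**The change of potential.** Let
$$w_j=P_n\nabla f_j(x+u)-Ph_j,\qquad w=\max_j\|w_j\|\le C\big(a\|u\|+\sqrt{a\omega Y}\big).$$
When $(x,P)$ is replaced by $(x+u,P_n)$, the point $y_{\pi',i}$ moves by $u-\sum_{j<i}w_{\pi'(j)}$. By smoothness, the first part of $\Phi$ changes by at most
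$$\langle\bar g,u\rangle-\frac12\sum_{i\ne j}\langle h_i,w_j\rangle+C\big(rw+\|u\|^2+w^2\big).$$
Direct expansion shows that the second part changes by
$$\frac12\sum_{i\ne j}\langle h_i,w_j\rangle+\frac14\big(\|n\nabla f(x)\|_{\mathbf D}^2-Y\big)+O(a\|u\|^2).$$
The two cross sums cancel. By (10),
$$\|n\nabla f(x)\|_{\mathbf D}^2\le C\omega X+Ca^2Y,\qquad rw+w^2\le C\big(a^2r^2+\|u\|^2+aY\big).$$
Combine these bounds with (10)–(12). For small $a$ and $\omega$,
$$\mathbb E\,\Phi(x+u,P_n)-\Phi(x,P)\le-\tfrac14X-ca\delta\omega^2+Ca^4\delta\omega\le-\tfrac14X-\tfrac c2a\delta\omega^2+C'a^7\delta.$$

**Summation.** With $a=c(\delta T)^{-1/7}$, summing over epochs gives
$$\sum_t\mathbb EX_t\le C,\qquad \sum_t\mathbb E\omega_t^2\le C/(a\delta).$$
Since $P\succeq ca\sqrt{\delta/T}\,I$, the average of $\mathbb E\|\bar g_t\|^2$ is at most $C(\delta T)^{-5/14}$. By Cauchy–Schwarz, the average of $\mathbb Er_t^2$ is at most
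$$Ca^2\delta\,(a\delta T)^{-1/2}\le C\delta(\delta T)^{-5/7}.$$
The theorem follows from $\|n\nabla f(x_1^t)\|^2\le2\|\bar g_t\|^2+Cr_t^2$. ∎
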